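# Noise Doubles the Approximation Exponent of Fixed-Depth ReLU Networks in the Mean, at the Price of Exponential Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean of a ReLU network in which every weight and bias carries independent noise. The noise law is fixed, centered, and of finite nonzero variance, and the parameter values are unrestricted. Let $\alpha=\frac12+\frac3{2d}$ for the Barron class and $\alpha=\frac rd$ for the unit ball of $H^r$. Without noise, networks of fixed depth with $W$ parameters cannot beat the $L^2$ error $(W\log W)^{-\alpha}$. We prove that with noise, at any fixed depth of at least five hidden layers and with output variance at most $e^B$, the optimal error of the mean has exact order $(WB)^{-\alpha}$, for $B$ between a power of $\log W$ and $W$. In particular the order $W^{-2\alpha}$ is attained, and it requires exponential variance. If the noise takes finitely many values, two hidden layers attain $W^{-2\alpha}$, one hidden layer does not, and no depth does better.

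**Keywords:** feedforward neural networks, noise injection, approximation order, Barron class, output variance, depth.

**Mathematics Subject Classification:** 41A25, 41A30, 41A46, 68T07.

## 1 Introduction and Results

A feedforward neural network is a function assembled from simple units arranged in layers. We use the ReLU activation $\psi(t)=\max\{t,0\}$. The inputs $x_1,\dots,x_d$ form layer $0$, and a hidden unit $v$ computes

$$h_v=\psi\Big(\sum_u w_{v,u}h_u+b_v\Big),\tag{1}$$

where $u$ runs over a prescribed, possibly empty, set of units of the preceding layer. The output unit is given by (1) without $\psi$. The depth $L$ is the number of hidden layers, and $W$ is the number of parameters, that is, of weights and biases. We place no bound on their values.

One hidden layer is enough for universal approximation [2]. Maurey [3], Jones [4] and Barron [5] obtained the order $N^{-1/2}$ with $N$ units, and Makovoz [6] studied how far it can be improved. For ReLU and the Barron class, Siegel–Xu [7] found the sharp exponent $\frac12+\frac3{2d}$. No fixed number of layers improves this exponent, or beats the exponent $r/d$ on $H^r$ [8, 9, 12]. The faster Sobolev order $W^{-2r/d}$ is reached by bit extraction [10, 11, 12], but only with depth almost proportional to $W$.

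Ikuta–Uwate–Nishio [13] observed in experiments that stochastic perturbations can improve a network. Motivated by this, Akiyama [1] added independent noise to every parameter of a network with one hidden layer, and considered the mean output. Building on Foong–Burt–Li–Turner [14], he gave the condition $\sigma^2\le C_0N^{-4}$ on the noise variance for the order $N^{-1/2}$ to survive. For dropout, Manita et al. [15] proved universal approximation, and Yao [16] proved Sobolev rates for a sampled network. These results bound the harm done by noise. Sieradzki et al. [17] showed that suitably designed randomness can help on particular classification problems.

This paper asks whether ordinary parameter noise improves the optimal approximation order, and by how much.

A *noise* is a random variable $\xi$ with $E[\xi]=0$ and $0<V[\xi]=\sigma^2<\infty$. Its law is given and cannot be tuned, and $\sigma$ need not be small. A *noise-injected network* $\widetilde f$ is obtained by adding an independent copy of $\xi$ to every parameter of a network.

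Let $K$ be the open unit ball of $\mathbb R^d$, and write $\bar x=(x,1)$. The pair $(\mathcal F,\alpha)$ denotes either of the following.

- The Barron class $\mathcal B$, with $\alpha=\frac12+\frac3{2d}$. This is the closed convex hull in $L^2(K)$ of the functions $\pm\psi(\theta\cdot\bar x)$ with $|\theta|_\infty\le1$.
- The set $\mathcal H^r$ of restrictions to $K$ of the unit ball of $H^r(\mathbb R^d)$, where $r>0$, with $\alpha=\frac rd$.

Define

$$\mathcal E(W,L,B):=\sup_{f\in\mathcal F}\ \inf_{\widetilde f}\ \|E[\widetilde f]-f\|_{L^2(K)}.$$

The infimum is over noise-injected networks with at most $W$ parameters, at most $L$ hidden layers, and $V[\widetilde f(x)]\le e^B$ for all $x\in K$. Our main result determines this quantity.

**Theorem 1.** Let $\xi$ be any noise and let $L\ge5$. There are positive constants $c,C,A,W_0$, depending only on $d$, $\mathcal F$, $L$ and the law of $\xi$, such that

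$$c\,(WB)^{-\alpha}\le\mathcal E(W,L,B)\le C\,(WB)^{-\alpha}$$

whenever $W\ge W_0$ and $(\log W)^A\le B\le W$. For $B=W$, this holds already for $L\ge3$. The lower bound holds for every fixed $L\ge1$ and all $B\ge\log W$, and also without noise.

Thus three hidden layers with Gaussian noise achieve $W^{-1-3/d}$ on $\mathcal B$ and $W^{-2r/d}$ on $\mathcal H^r$. These are the squares of the classical orders. The logarithm of the output variance plays the role that depth plays for noiseless networks.

For noise with finitely many values, which falls under the assumptions of [1], we settle every depth, with no condition on the output variance.

**Theorem 2.** Let $\xi$ take finitely many values. The following hold for large $N$ and $W$, with constants depending only on $d$, $\mathcal F$ and the law of $\xi$.

(i) For every $f\in\mathcal F$ there is a fully connected noise-injected network, with at most $N$ units in its first hidden layer and three units in its second and last, such that
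$$\|E[\widetilde f]-f\|_{L^2(K)}\le CN^{-2\alpha}.$$

(ii) The worst-case error on $\mathcal F$ of the means of noise-injected networks with $W$ parameters is at least $cW^{-2\alpha}$, whatever their depth. With one hidden layer it is at least $c(W\log W)^{-\alpha}$.

The network in (i) has at most $(d+4)N+7$ parameters, so its order is optimal. The result of [1] is phrased for $H^1$, but its proof uses Barron's theorem, which requires more regularity. By (ii), one hidden layer with finitely valued noise cannot give $N^{-1/2}$ uniformly on $\mathcal H^1$ when $d\ge3$.

The last theorem makes the dependence on $d$ explicit. Write $\mathbb I=[-1,1]^d$.

**Theorem 3.** Let $\xi$ be any noise. There are $C,A$, depending only on its law, such that the following hold for all $d$ and $0<\varepsilon<\frac12$.

(i) Let $g$ be a noiseless ReLU network of any depth with at most $S$ parameters, each of modulus at most $2^S$, where $S\ge d$. Some noise-injected network with three hidden layers and at most $C(S+\log\frac1\varepsilon)^A$ parameters satisfies $\sup_{\mathbb I}|E[\widetilde f]-g|\le\varepsilon$.

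(ii) Let $\mu$ be a probability measure on $\mathbb I$. Let $f$ lie in the closed convex hull in $L^2(\mu)$ of the functions $\pm\psi(\theta\cdot\bar x)$ with $|\theta|_1\le1$. Put $\Lambda=d\log(d/\varepsilon)$. Some noise-injected network with three hidden layers and at most $C(\varepsilon^{-1}\sqrt\Lambda+\Lambda^A)$ hidden units satisfies $\|E[\widetilde f]-f\|_{L^2(\mu)}\le\varepsilon$.

If $\xi$ takes finitely many values, two hidden layers suffice in both statements.

Every noiseless ReLU network can also be rewritten with two hidden layers [18], but by Telgarsky [19] this can require exponential size, even for approximation. Part (i) removes that cost for the mean. Part (ii) replaces the $\varepsilon^{-2}$ units of the Maurey–Jones–Barron bound by about $\varepsilon^{-1}$.

These gains concern the exact mean, which in our constructions is carried by very rare events. They give no efficient sampling or training procedure. Indeed, Theorem 1 shows that at fixed depth, polynomial output variance cannot improve the exponent $\alpha$. We do not determine the order for general noise when $B>W$, nor whether two hidden layers suffice for Gaussian noise.

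The idea of the proof is that the noise guesses a stored word together with a whole computation on it. One hat function checks the guess, and a large output weight compensates for its small probability. Packing a computation into one linear equation is the classical reduction to subset sum [20], and the power of integration to count goes back to Friedman [21]. The arrangement of data in rows and columns is as in Lupanov [22] and in bit extraction. Our encodings of $\mathcal F$ adapt those of [7, 12], and the lower bounds adapt the counting method of [8, 10, 23].

Section 2 develops the tools. Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4.

## 2 Preliminaries

We use two published results.

**Theorem 4** (Mao–Siegel–Xu [9, Theorem 1]). There is $c>0$, depending on $d$, such that $c\,\mathcal H^{(d+3)/2}\subset\mathcal B$.

**Lemma 5** (Warren; see [24]). The signs of $s\ge1$ real polynomials of degree at most $D\ge1$ in $W$ variables form at most $(22Ds)^W$ different vectors in $\{-1,0,1\}^s$.

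We also use two standard facts. The first is Maurey's lemma [3]: a convex combination of vectors of norm at most $G$ in a Hilbert space is within $Gs^{-1/2}$ of an average of $s$ of them, with repetitions allowed. The second is that a polynomial-time algorithm is computed, on inputs of each length, by a NAND circuit of polynomial size [25, Chapter 6].

Let
$$T(t)=\psi(t+1)-2\psi(t)+\psi(t-1)$$
be the hat function. It takes values in $[0,1]$, it vanishes for $|t|\ge1$, and $\sum_{j\in\mathbb Z}T(t-j)=1$.

**Definition** (counting function). Let $n\ge d$ and $R=2^\rho$ with $0\le\rho\le n$. A counting function with $n$ bits and table length $R$ is a function on $\mathbb I$ of the form

$$F(x)=c+a\sum_{\beta\in\{0,1\}^n}T\Big(\sum_{k=1}^n\beta_k\ell_k(x)+\Phi(i(\beta))\Big),\qquad i(\beta)=\sum_{k=1}^{\rho}2^{k-1}\beta_k.\tag{2}$$

Here the $\ell_k$ are affine functions, and the table $\Phi(0),\dots,\Phi(R-1)$ consists of real numbers. The height $H$ is the largest of $2$, $|a|$, $|c|$, the $|\Phi(i)|$, and the moduli of the coefficients of the $\ell_k$.

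We first show that noise evaluates such sums.

**Lemma 6.** Let $F$ be as in (2). There is a noise-injected network with

$$\sup_{\mathbb I}|E[\widetilde f]-F|\le2^{-n},\qquad\sup_{x\in\mathbb I}V[\widetilde f(x)]\le(2^nH)^C,$$

and with any one of the following architectures:

(a) five hidden layers and at most $C(dn+R)$ parameters;

(b) if $R=1$, three hidden layers, at most $Cn$ hidden units and at most $Cdn$ parameters;

(c) if $R=1$ and $\xi$ takes finitely many values, two fully connected hidden layers with $2n$ and $3$ units.

The constant $C$ depends only on the law of $\xi$.

*Proof.* We build a network in which only selected parameters are noisy, and then suppress the remaining noise by scaling. Call a quantity *moderate* if its modulus is at most $(2^nH)^C$, with $C$ depending only on the law of $\xi$.

*Step 1: equalizing probabilities.* Let $\Sigma$ be a finite set with $\{0,1\}\subset\Sigma\subset\{0\}\cup[1,\infty)$. In cases (a) and (b) it is $\{0,1\}$, and in case (c) it is specified in Step 3. For $\beta\in\Sigma^{2n}$, put

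$$Z(x,\beta)=\sum_{k=1}^n\beta_k\ell_k(x)+\Phi(i(\beta))+\Lambda\sum_{k=1}^n\Theta^k(\beta_k+\beta_{n+k}-1).$$

Let $\eta$ and $\eta'$ be the smallest and largest nonzero values of $|s+s'-1|$ for $s,s'\in\Sigma$, and take $\Theta=1+2\eta'/\eta$. If some term of the last sum is nonzero, the highest such term dominates, and the sum has modulus at least $\eta/2$.

Hence there is a moderate $\Lambda>\max_k\sup_{\mathbb I}|\ell_k|$ such that $T(Z)=0$ on $\mathbb I$ unless $\beta_k+\beta_{n+k}=1$ for all $k$. In that case every pair is $(0,1)$ or $(1,0)$. If the $\beta_k$ are independent and take the values $0,1$ with probabilities $p_0,p_1>0$, we obtain

$$F(x)=c+a'E[T(Z(x,\beta))],\qquad a'=a(p_0p_1)^{-n}.\tag{3}$$

Collecting terms gives
$$Z=\sum_{k=1}^{2n}\beta_k\ell'_k(x)+\Phi'(i(\beta)).$$
The affine functions $\ell'_k$ are positive on $\mathbb I$, and all coefficients are moderate.

*Step 2: cases (a) and (b).* The distribution function of $\xi$ lies strictly between $0$ and $1$ on some interval, and it is differentiable almost everywhere. Choose a point $t_0$ of differentiability in that interval. Then
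$$P(t_0<\xi\le t_0+h)\le Ch\qquad(h>0).$$
Put $\beta_k=\mathbf 1\{\xi_k\le t_0\}$, where $\xi_1,\dots,\xi_{2n}$ are independent copies of $\xi$. For $J>0$, consider these five layers.

1. The units $Y_k=\psi(-t_0+\xi_k)$ for $k\le2n$, which have only a bias, and the units $\psi(x_j+1)=x_j+1$ for $j\le d$.
2. The units $U_k=\psi(\ell'_k(x)-JY_k)$ for $k\le2n$, and $U'_k=\psi(1-JY_k)$ for $k\le\rho$.
3. The units $U=\psi(\sum_kU_k)$ and $I=\psi(\sum_k2^{k-1}U'_k)$.
4. The units $\psi(U)$ and $\psi(I-i+1)$ for $0\le i<R$.
5. The units $\psi(Z'+1)$, $\psi(Z')$ and $\psi(Z'-1)$, where
$$Z'=\psi(U)+\sum_{i=0}^{R-1}\big(\Phi'(i)-2\Phi'(i-1)+\Phi'(i-2)\big)\psi(I-i+1)$$
and $\Phi'(-1)=\Phi'(-2)=0$.

The output is $c+a'T(Z')$. If $R=1$, we omit layers 3 and 4 and use $Z'=\sum_kU_k+\Phi'(0)$. The counts in (a) and (b) follow.

Let $H'\ge1$ be a moderate bound for the $\ell'_k$ on $\mathbb I$. Suppose that no $\xi_k$ lies in $(t_0,t_0+H'/J]$. Then $U_k=\beta_k\ell'_k(x)$, $U'_k=\beta_k$ and $I=i(\beta)$, so $Z'=Z$. The exceptional event has probability at most $CnH'/J$. Since $0\le T\le1$, formula (3) shows that a moderate $J$ makes the mean output differ from $F$ by at most $2^{-n-1}$.

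*Step 3: case (c).* Let $u_0<u_1$ be the two smallest values of $\xi$, and let $\Sigma$ be the set of values of $(\xi-u_0)/(u_1-u_0)$. The first layer computes the positive affine functions $h_k=\ell'_k/(u_1-u_0)$ for $k\le2n$. The second computes

$$\psi\Big(\sum_{k=1}^{2n}(-u_0+\xi_{\nu,k})h_k+\Phi'(0)+\nu\Big),\qquad\nu=1,0,-1,$$

with independent noises $\xi_{\nu,k}$ on its weights. The $\nu$-th unit has the law of $\psi(Z+\nu)$. With output weights $a',-2a',a'$ and output bias $c$, the mean is exactly $F$, by (3).

*Step 4: adding the remaining noise.* Assign a scale $s_v$ to each unit, with $\lambda\ge1$ to be chosen. The inputs and the output have scale $1$. In cases (a) and (b), the $Y_k$ have scale $1$, and all other units of hidden layer $l$ have scale $\lambda^l$. In case (c), all hidden units have scale $\lambda$.

Replace each nominal weight $w_{v,u}$ by $w_{v,u}s_v/s_u$ and each nominal bias $b_v$ by $b_vs_v$. Then inject noise into every parameter, and call the result $\widetilde f$.

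By homogeneity of $\psi$, the hidden outputs divided by their scales obey the original recursion, with noise $\xi s_u/s_v$ on weights and $\xi/s_v$ on biases. The factor multiplying $\xi$ equals $1$ for the noises displayed in Steps 2 and 3. It is at most $1/\lambda$ for every other parameter of a hidden unit.

Let $\Gamma\ge1$ be a moderate bound for $\sigma$ and the unscaled nominal parameters. The number $W$ of parameters is also moderate. The noise of a layer is independent of the preceding layers. By Minkowski's inequality, the normalized outputs in layer $l$ therefore have mean-square norm at most $(2W\Gamma)^l$.

Let $\delta_l$ be their largest mean-square distance from the corresponding units of Step 2 or 3. Since $\psi$ is a contraction,

$$\delta_l\le2W\Gamma\,\delta_{l-1}+W\Gamma(2W\Gamma)^{l-1}\lambda^{-1},\qquad\delta_0=0.$$

Thus $\delta_l\le l(2W\Gamma)^l/\lambda$. The noise in the output unit is centered and independent of the hidden units, so it does not affect the mean. A moderate $\lambda$ therefore changes the mean by at most $2^{-n-1}$.

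Finally, $\widetilde f$ has moderate nominal parameters and at most five hidden layers. The same Minkowski estimate shows that $E[\widetilde f(x)^2]$ is moderate. □

Next we show that counting functions represent long sums economically.

**Definition** (efficient family). Let $g_\tau:\mathbb I\to\mathbb R$ be indexed by binary strings $\tau$, in one dimension $d$ or in all dimensions. The family is efficient if both conditions below hold.

- The supremum of $|g_\tau|$ and its Lipschitz constant for the $\ell^1$ distance are at most $2^{p(d+|\tau|)}$, for a fixed polynomial $p$.
- One algorithm, given $d$, $\tau$, a dyadic point $x$ and an integer $q$, computes $g_\tau(x)$ within $2^{-q}$. Its running time is polynomial in $d$, $|\tau|$, $q$ and the length of $x$.

**Lemma 7.** Fix an efficient family. There are $C,A_0$ with the following property. Let $R,R'$ be powers of two, $M=RR'$, $\tau_1,\dots,\tau_M\in\{0,1\}^b$ and $q\ge1$. Then there is a counting function $F$ with table length $R$, with $n$ bits and height at most $2^{Cn}$, such that

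$$q\le n\le C\big(R'b+(d+b+q+\log M)^{A_0}\big),\qquad\sup_{\mathbb I}\Big|F-\sum_{i=1}^Mg_{\tau_i}\Big|\le2^{-q}.$$

The same $F$ can be written with table length $1$, with $n+R$ bits and height at most $2^{C(n+R)}$.

*Proof.* We expand each $g_\tau$ into hat functions with computable coefficients, and then express the computation by one equation. All logarithmic sizes chosen below are polynomial in $d+b+q+\log M$.

*Step 1: expansion.* Extend each $g_\tau$ by reflections to a function of period $4$ in each variable. Let $G\ge2$ be a power of two bounding its modulus and its Lipschitz constant. For a power of two $Q\ge2^q$, consider the Fejér kernel

$$k(t)=Q^{-2}\Big|\sum_{u=0}^{Q-1}e^{\pi\sqrt{-1}\,ut/2}\Big|^2$$

and the grid $Y=\frac4Q\{0,\dots,Q-1\}$. Orthogonality gives $\sum_{y\in Y}k(t-y)=1$, and summing the geometric series gives $k(t)\operatorname{dist}(t,4\mathbb Z)^2\le4Q^{-2}$. By the Cauchy–Schwarz inequality,
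$$\sum_{y\in Y}k(t-y)\operatorname{dist}(t-y,4\mathbb Z)\le2Q^{-1/2}.$$
Taking the product kernel in $d$ variables and expanding it, we get

$$\Big|g_\tau(x)-Q^{-2d}\sum_{y,u,v}g_\tau(y)\cos\big(\tfrac\pi2(u-v)\cdot(x-y)\big)\Big|\le2dGQ^{-1/2},\tag{4}$$

where $y\in Y^d$ and $u,v\in\{0,\dots,Q-1\}^d$.

Let $D\ge2$ be a power of two, and let $D'$ be the power of two in $[dQD,2dQD)$. Let $j$ range over the integers in $[-D',D')$. For $x\in\mathbb I$,

$$\sum_jT\big(D(u-v)\cdot x-j\big)=1,\tag{5}$$

and the $j$-th term vanishes unless $|(u-v)\cdot x-j/D|<1/D$.

In polynomial time we can compute an integer $\kappa=\kappa(\tau,y,u,v,j)$ such that

$$\Big|\frac\kappa D-g_\tau(y)\cos\Big(\frac\pi2\Big(\frac jD-(u-v)\cdot y\Big)\Big)\Big|\le\frac2D.$$

In particular $|\kappa|<2GD$. Define

$$F(x)=\frac1{Q^{2d}D}\sum_{i=1}^M\sum_{y,u,v,j}\kappa(\tau_i,y,u,v,j)\,T\big(D(u-v)\cdot x-j\big).$$

By (4) and (5), $F$ differs from $\sum_ig_{\tau_i}$ by at most $M(2dGQ^{-1/2}+4GQ^dD^{-1})$. Choosing first $Q$ and then $D$ makes this at most $2^{-q}$.

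The number $\kappa+2GD$ counts the $t\in\{0,\dots,4GD-1\}$ with $t<\kappa+2GD$. By (5), the added term $2GD$ contributes only a constant. Hence

$$F(x)=-2GMQ^d+\frac1{Q^{2d}D}\sum_{\substack{i,y,u,v,j,t\\ t<\kappa+2GD}}T\big(D(u-v)\cdot x-j\big).\tag{6}$$

*Step 2: verification.* Arrange the $M$ strings in $R$ rows of $R'$ strings each. Read each row as an integer $\Phi_0(\text{row})<2^{R'b}$. Introduce bits for the row number, placed first, and then for the column number, for a word $\gamma\in\{0,1\}^{R'b}$, and for $y,u,v,j+D',t$.

A binary tree of selectors extracts the chosen column from $\gamma$ with $O(R'b)$ gates. A further circuit of polynomial size computes $\kappa$ from that string and tests whether $t<\kappa+2GD$. We use NAND gates throughout.

For each gate with input bits $z_1,z_2$, introduce an output bit $z_3$, a slack bit $z_4$, and the equation
$$z_1+z_2+2z_3-2-z_4=0.$$
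Given $z_1,z_2$, it has exactly one solution, and in that solution $z_3=\operatorname{NAND}(z_1,z_2)$. Add the equation stating that the final output bit is $1$.

Let $\beta$ be the vector of all $n$ bits. Write the equations as $e_0(\beta)=\dots=e_{s-1}(\beta)=0$. Each $e_k$ is affine and integer valued, with $|e_k|\le3$. Put

$$e(\beta)=\sum_{k=0}^{s-1}4^ke_k(\beta)+4^s\Big(\sum_{k=1}^{R'b}2^{k-1}\gamma_k-\Phi_0(i(\beta))\Big).$$

Considering the lowest nonzero $e_k$ modulo $4$ shows that $e(\beta)=0$ exactly when all the equations hold and $\gamma$ is the chosen row. So the zeros of $e$ correspond bijectively to the terms of the sum in (6).

Since $|D(u-v)\cdot x-j|\le2D'$ on $\mathbb I$, that sum equals

$$\sum_{\beta\in\{0,1\}^n}T\big(D(u-v)\cdot x-j+(2D'+1)e(\beta)\big).$$

This has the form (2), with the constant terms absorbed into the table. The bounds on $n$ and on the height follow from the construction.

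*Step 3: removing the table.* Introduce bits $\eta_0,\dots,\eta_{R-1}$, and replace $\Phi(i(\beta))$ by

$$\sum_i\eta_i\Phi(i)+\Lambda\Big[\Big(\sum_i\eta_i-1\Big)+(R+1)\Big(\sum_ii\eta_i-i(\beta)\Big)\Big].$$

The integer in square brackets vanishes exactly when $\eta$ is the indicator of $i(\beta)$. A suitable $\Lambda\le2^{C(n+R)}$ makes $T$ vanish in all other cases. □

In the rest of this section, $d$ and $\mathcal F$ are fixed. The next lemma encodes $\mathcal F$ by short strings that can be decoded separately.

**Lemma 8.** There are an efficient family and a constant $C$ with the following property. Let $m=2^{kd}$ with $k\ge1$, and let $f\in\mathcal F$. Then there are at most $Cm/\log m$ strings $\tau_i$, of length $b=\lceil C\log m\rceil$, such that
$$\Big\|f-\sum_ig_{\tau_i}\Big\|_{L^2(K)}\le Cm^{-\alpha}.$$
Some string of length $b$ represents the zero function.

*Proof.* For an integer vector $z\in\mathbb Z^J$ with support $j_1<\dots<j_p$, put $j_0=0$ and

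$$\operatorname{cost}(z)=\sum_{i=1}^p\big(1+\log_2(j_i-j_{i-1})+\log_2|z_{j_i}|\big).$$

Suppose that $J$ and the entries of $z$ are bounded by a fixed power of $m$. Then each summand is $O(\log m)$. Split the support into consecutive groups, closing a group when its cost reaches $\log m$. There are at most $1+\operatorname{cost}(z)/\log m$ groups.

Each group is described by $O(\log m)$ bits. We give its first index and its number of entries, followed by the gaps, signs and magnitudes. A positive integer $t$ is written in a self-delimiting code of length at most $1+2\log_2t$.

If $|z|_1\le s$, concavity of the logarithm and $p\le\min\{J,s\}$ give

$$\operatorname{cost}(z)\le p\Big(1+\log_2\frac Jp+\log_2\frac sp\Big)\le\min\{J,s\}\Big(3+\Big|\log_2\frac Js\Big|\Big).\tag{7}$$

*The Barron class.* Write $\phi_\theta(x)=\psi(\theta\cdot\bar x)$. By density and homogeneity, we may assume that $f=\sum_ja_j\phi_{\theta_j}$ is a finite sum with $\sum_j|a_j|\le1$ and $|\theta_j|_\infty=1$. Treating the $2(d+1)$ faces of the cube separately, we may assume that all $\theta_j$ lie on one face.

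Let $G_l$ be the grid of mesh $2^{-l}$ on that face, ordered lexicographically. Let $I_l$ be piecewise multilinear interpolation in $\theta$ on $G_l$. For fixed $x$, the map $\theta\mapsto\phi_\theta(x)$ is Lipschitz. It is affine on a cell containing $\theta$ unless $|\theta\cdot\bar x|\le d2^{-l}$. Because $|\theta|_\infty=1$, the set of such $x\in K$ has measure $O(2^{-l})$. Hence

$$\|\phi_\theta-I_l\phi_\theta\|_{L^2(K)}\le C2^{-3l/2}.$$

For $v\in G_l$, put $\Delta_{l,v}=\phi_v-I_{l-1}\phi_v$, with $I_{-1}=0$. Then $\|\Delta_{l,v}\|_{L^2(K)}\le C2^{-3l/2}$. Since $I_lI_{l-1}=I_{l-1}$, the function $(I_l-I_{l-1})\phi_\theta$ is a convex combination of the $\Delta_{l,v}$. Up to an error $C2^{-3(k+kd)/2}\le Cm^{-\alpha}$, we therefore have

$$f=\sum_{l=0}^{k+kd}\sum_{v\in G_l}c_{l,v}\Delta_{l,v},\qquad\sum_v|c_{l,v}|\le1.$$

Take $s_l=m2^{4(k-l)}$ for $l\le k$, and $s_l=m2^{k-l}$ for $l>k$. By Maurey's lemma, we can replace $(c_{l,v})_v$ by $z_l/s_l$, where $z_l$ is an integer vector with $|z_l|_1\le s_l$. The error at level $l$ is at most

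$$C2^{-3l/2}s_l^{-1/2}\le Cm^{-\alpha}2^{-|l-k|/2}.$$

Since $|G_l|$ is comparable to $2^{ld}$, estimate (7) gives

$$\operatorname{cost}(z_l)\le Cm2^{-|l-k|}(1+|l-k|).$$

Summing over the $O(\log m)$ levels gives error $O(m^{-\alpha})$ and $O(m/\log m)$ groups.

*The Sobolev class.* Multiply an extension of $f$ by a smooth cutoff and periodize it with period $4$. Expand the result in the orthogonal system
$$e_\omega(x)=\cos(\tfrac\pi2\omega\cdot x)+\sin(\tfrac\pi2\omega\cdot x),\qquad\omega\in\mathbb Z^d.$$
The coefficients satisfy $\sum_\omega\langle\omega\rangle^{2r}c_\omega^2\le C$, where $\langle\omega\rangle=1+|\omega|_\infty$.

Keep the $J=2^dm$ frequencies in $[-2^k,2^k)^d$, ordered lexicographically. Let $\delta$ be a power of two comparable to $m^{-1/2-r/d}$, and round $c_\omega/\delta$ towards zero to an integer $z_\omega$. The total error is at most $C(2^{-kr}+\delta\sqrt m)\le Cm^{-r/d}$.

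The terms $1+\log_2(j_i-j_{i-1})$ contribute at most $J$ to the cost. The magnitudes contribute at most

$$Cm+\sum_\omega\log_2^+\big(\sqrt m\,\langle\omega\rangle^r|c_\omega|\big)+r\sum_\omega\log_2^+\frac{2^k}{\langle\omega\rangle}.$$

The first sum is $O(m)$ by the Cauchy–Schwarz inequality. The second is $O(m)$ because only $O(m2^{-jd})$ frequencies have $\langle\omega\rangle\le2^{k-j}$. So $\operatorname{cost}(z)\le Cm$.

*The family.* Prefix each group with the face, $l$ and $\log_2s_l$ in the Barron case, or with $k$ and $\log_2\delta$ in the Sobolev case. Write these numbers in unary with a sign, and pad to length $b$. Let $g_\tau$ be the corresponding part of $s_l^{-1}\sum_vz_{l,v}\Delta_{l,v}$ or of $\delta\sum_\omega z_\omega e_\omega$. Malformed strings represent zero.

Each $g_\tau$ is a sum of $O(|\tau|)$ ReLU or trigonometric functions with dyadic data of length $O(|\tau|)$. The family is therefore efficient. □

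The lower bounds rest on the following version of a standard argument [23, 12].

**Lemma 9.** There is $c_1>0$ with the following property. For each $m=k^d$ there are functions $f_s\in\mathcal F$, indexed by $s\in\{-1,1\}^m$, such that whenever continuous functions $g_s$ satisfy

$$2^{-m}\sum_s\|g_s-f_s\|_{L^2(K)}^2\le c_1m^{-2\alpha},$$

there are points $z_1,\dots,z_m\in K$ for which the vectors $(\operatorname{sgn}g_s(z_j))_{j\le m}$ take at least $\frac12e^{m/8}$ different values.

*Proof.* By Theorem 4, it suffices to treat $\mathcal H^r$. Divide $(0,1/d)^d\subset K$ into $m$ cubes of side $h=1/(dk)$, with lower corners $x_j$. Fix $\varphi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[\frac14,\frac34]^d$, and put

$$f_s(x)=c_0h^r\sum_js_j\,\varphi\big((x-x_j)/h\big).$$

We have $\|f_s\|_{H^t(\mathbb R^d)}\le Cc_0h^{r-t}$ for $t=0$ and $t=\lceil r\rceil$. By interpolation, $f_s\in\mathcal H^r$ if $c_0$ is small.

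Choose $s$, $j$ and $y\in[h/4,3h/4]^d$ independently and uniformly. Then $x_j+y$ is uniform on a set of measure $(2d)^{-d}$, and $f_s(x_j+y)=c_0h^rs_j$. If $c_1$ is small, Chebyshev's inequality shows that $\operatorname{sgn}g_s(x_j+y)\ne s_j$ with probability at most $1/8$.

Fix a value of $y$ for which this remains true, and put $z_j=x_j+y$. For at least half of the $s$, the sign vector of $g_s$ differs from $s$ in at most $m/4$ places. By Hoeffding's inequality, one sign vector can be this close to at most $2^me^{-m/8}$ vectors $s$. □

## 3 Proof of Theorem 1

**The upper bound.** Let $\eta>0$ be a small constant, to be fixed below. In this paragraph and the next, constants $C$ do not depend on $\eta$. Take the largest $m=2^{kd}$ with $m\le\eta^2WB$, and apply Lemma 8 to $f$. The resulting strings have length $b\le C\log W$.

Put $A=A_0+1$, where $A_0\ge1$ is the exponent of Lemma 7. For large $W$ we have $\eta B\ge b$. Let $R'$ be the largest power of two with $R'b\le\eta B$. After adding strings that represent zero, we can arrange all the strings in $R$ rows of $R'$ strings, where $R$ is a power of two and

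$$R\le C\Big(1+\frac m{R'b}\Big)\le C\eta W.$$

Apply Lemma 7 with $q=\lceil\alpha\log_2m\rceil$. It gives a counting function $F$ with $\|F-f\|_{L^2(K)}\le Cm^{-\alpha}$, whose number of bits satisfies

$$q\le n\le C\big(\eta B+(\log W)^{A_0}\big)\le C\eta B$$

for large $W$. By Lemma 6(a), there is a noise-injected network with five hidden layers such that

$$\|E[\widetilde f]-f\|_{L^2(K)}\le Cm^{-\alpha},\qquad\sup_{x\in K}V[\widetilde f(x)]\le e^{C\eta B}.$$

It has at most $C(dn+R)\le C\eta W$ parameters, because $B\le W$.

Now fix $\eta$ so that $C\eta\le1$. Since $m$ is comparable to $WB$, the upper bound follows.

If $B=W$, we use instead the representation of $F$ with table length $1$. It has $n+R\le C\eta W$ bits. Lemma 6(b) then gives the same conclusions with three hidden layers.

**The lower bound.** Let $L\ge1$ be fixed, $B\ge\log W$ and $m=k^d$. Suppose that

$$\mathcal E(W,L,B)^2<\tfrac12c_1m^{-2\alpha}.\tag{8}$$

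For each $f_s$ of Lemma 9, choose an admissible network $\widetilde f_s$ whose mean has squared error below the right side of (8). Number its parameters by $1,\dots,W$, leaving some indices unused if necessary.

Draw $M$ independent noise vectors in $\mathbb R^W$, common to all $s$, where
$$M=\big\lceil2|K|e^Bm^{2\alpha}/c_1\big\rceil.$$
Let $g_s$ be the average of the $M$ corresponding realizations of $\widetilde f_s$. Then

$$E\|g_s-f_s\|_{L^2(K)}^2\le\|E[\widetilde f_s]-f_s\|_{L^2(K)}^2+\frac{|K|e^B}M\le c_1m^{-2\alpha}.$$

We can therefore fix the noise vectors so that the hypothesis of Lemma 9 holds. Let $z_1,\dots,z_m$ be the points it provides.

We now bound the number of sign vectors from above. There are at most $W$ non-input units, since each has a bias. Listing the layer widths and the edges shows that there are at most $\exp(CW\log W)$ architectures.

Fix one architecture, and regard its nominal parameters as variables. Suppose that the signs of all pre-activations in the layers before $l$ are given, at all $m$ points and for all $M$ noise vectors. Then the at most $mMW$ pre-activations in layer $l$ are fixed polynomials of degree at most $l$. Once all hidden signs are given, the $m$ averaged outputs are polynomials of degree at most $L+1$.

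Applying Lemma 5 layer by layer, we obtain

$$\tfrac12e^{m/8}\le\exp(CW\log W)\,\big(22(L+1)mMW\big)^{W(L+1)}.$$

Taking logarithms gives
$$m\le CW(B+\log W+\log m).$$
Since $B\ge\log W$, this fails when $m$ is a $d$-th power in $[C'WB,2^dC'WB]$ and $C'$ is a large constant. Hence (8) fails for that $m$, and $\mathcal E(W,L,B)\ge c(WB)^{-\alpha}$.

The argument did not use $\sigma>0$, so it also covers noiseless networks. Theorem 1 is proved. □

## 4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** For (i), repeat the upper bound of Section 3 with $B=W=N$. It gives a counting function with table length $1$, at most $C\eta N$ bits, and error $O(N^{-2\alpha})$. For small $\eta$, Lemma 6(c) yields the required network.

For (ii), let $\xi$ take $p$ values. Suppose that the squared worst-case error is less than $c_1m^{-2\alpha}$. We apply Lemma 9 to the means themselves, and count their sign vectors at the resulting $m$ points.

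Fix an architecture. Choose one of the $m$ points, one of the at most $p^W$ noise configurations, and an assignment of "on" or "off" to each hidden unit. Replace $\psi$ by the identity or by zero accordingly. Each pre-activation becomes a polynomial of degree at most $W$ in the nominal parameters. Altogether this gives at most $mW(2p)^W$ polynomials.

By induction on the layers, their signs determine the actual state of every unit, at every point and for every noise configuration. Given these signs, the $m$ means are polynomials of degree at most $W$. Lemmas 5 and 9 therefore give

$$\tfrac12e^{m/8}\le\exp(CW\log W)\,\big(22mW^2(2p)^W\big)^W(22Wm)^W.$$

Thus $m\le CW(W+\log m)$. This fails for $m$ comparable to a large multiple of $W^2$, which proves the bound $cW^{-2\alpha}$.

With one hidden layer, each hidden unit depends on at most $d+1$ noises. Its states are decided by at most $mp^{d+1}$ affine functions of the parameters. Given all these states, the means are quadratic polynomials. The same count now gives $m\le CW\log(mW)$, which fails for $m$ comparable to a large multiple of $W\log W$. □

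**Proof of Theorem 3.** ReLU networks with dyadic parameters, written out as binary strings, form an efficient family in all dimensions. They can be evaluated exactly in polynomial time, and their values and Lipschitz constants on $\mathbb I$ are at most exponential in a polynomial of the dimension and the description length. We apply Lemma 7 to this family, so its constants are absolute.

For (i), the depth of $g$ is at most $S$. Its values on $\mathbb I$ are therefore Lipschitz in its parameters, with constant $2^{O(S^2)}$ on the relevant range. Rounding the parameters to $O(S^2+\log\frac1\varepsilon)$ binary digits changes $g$ by at most $\varepsilon/2$. Apply Lemma 7 with $M=1$ and $q=\lceil\log_2(4/\varepsilon)\rceil$, and then Lemma 6(b).

For (ii), take a power of two $M$ comparable to a large multiple of $\varepsilon^{-2}$. By Maurey's lemma and rounding, $f$ is within $\varepsilon/2$ in $L^2(\mu)$ of a sum

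$$\sum_{i=1}^M\pm M^{-1}\psi(\theta_i\cdot\bar x),$$

each term of which is described by $b\le C\Lambda$ bits. Choose a power of two $R'\le M$ comparable to $\max\{1,\sqrt{M/b}\}$, and put $R=M/R'$. With the same $q$, Lemma 7 gives a counting function with table length $1$ and at most

$$C\big(\sqrt{Mb}+\Lambda^A\big)\le C\big(\varepsilon^{-1}\sqrt\Lambda+\Lambda^A\big)$$

bits. Lemma 6(b) completes the proof.

If $\xi$ takes finitely many values, use Lemma 6(c) in both parts. □

## References

[1] K. Akiyama, *Approximation error estimates by noise-injected neural networks*, preprint, 2023.

[2] G. Cybenko, *Approximation by superpositions of a sigmoidal function*, Math. Control Signals Systems, vol. 2, pp. 303–314, 1989.

[3] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–1981.

[4] L. K. Jones, *A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training*, Ann. Statist., vol. 20, pp. 608–613, 1992.

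[5] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, vol. 39, pp. 930–945, 1993.

[6] Y. Makovoz, *Random approximants and neural networks*, J. Approx. Theory, vol. 85, pp. 98–109, 1996.

[7] J. W. Siegel, J. Xu, *Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks*, Found. Comput. Math., vol. 24, pp. 481–537, 2024.

[8] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, J. Mach. Learn. Res., vol. 20, 2019.

[9] T. Mao, J. W. Siegel, J. Xu, *Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform*, arXiv:2408.10996.

[10] P. L. Bartlett, V. Maiorov, R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Computation, vol. 10, pp. 2159–2173, 1998.

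[11] D. Yarotsky, *Optimal approximation of continuous functions by very deep ReLU networks*, Conference on Learning Theory, 2018.

[12] J. W. Siegel, *Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces*, J. Mach. Learn. Res., vol. 24, 2023, arXiv:2211.14400.

[13] C. Ikuta, Y. Uwate, Y. Nishio, *Chaos glial network connected to multilayer perceptron for solving two-spiral problem*, IEEE International Symposium on Circuits and Systems, pp. 1360–1363, 2010.

[14] A. Y. K. Foong, D. R. Burt, Y. Li, R. E. Turner, *On the expressiveness of approximate inference in Bayesian neural networks*, NeurIPS, 2020, arXiv:1909.00719.

[15] O. A. Manita, M. A. Peletier, J. W. Portegies, J. Sanders, A. Senen-Cerda, *Universal approximation in dropout neural networks*, J. Mach. Learn. Res., vol. 23, 2022.

[16] J.-H. Yao, *Approximation property of dropout neural networks: Sobolev rates and confidence bounds*, 2026, arXiv:2610.02253.

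[17] Y. Sieradzki, N. Hodos, G. Yehuda, A. Schuster, *Coin flipping neural networks*, 2022, arXiv:2206.09182.

[18] F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff, *Two ReLU layers is all you need*, 2026, arXiv:2610.28587.

[19] M. Telgarsky, *Benefits of depth in neural networks*, Conference on Learning Theory, 2016.

[20] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, pp. 85–103, 1972.

[21] H. Friedman, *The computational complexity of maximization and integration*, Adv. Math., vol. 53, pp. 80–98, 1984.

[22] O. B. Lupanov, *A method of circuit synthesis*, Izv. VUZ Radiofizika, vol. 1, pp. 120–140, 1958.

[23] V. Maiorov, J. Ratsaby, *On the degree of approximation by manifolds of finite pseudo-dimension*, Constr. Approx., vol. 15, pp. 291–300, 1999.

[24] P. W. Goldberg, M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning, vol. 18, pp. 131–148, 1995.

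[25] S. Arora, B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.
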